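# A short proof of the SC¹ property of the Fischer–Burmeister merit function for the second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chen, Sun and Sun that the Fischer–Burmeister merit function for the second-order cone has a globally Lipschitz, semismooth gradient. Away from the origin, the gradient is a smooth function of its argument and of the matrix $qq^{\mathrm T}/\|q\|$, where $q$ is an explicit quadratic mapping. Both properties then follow by homogeneity, and the same argument gives strong semismoothness everywhere.

*Keywords:* Second-order cone; Fischer–Burmeister function; Positive homogeneity; Lipschitz continuity; Strong semismoothness

## 1. Introduction

Many methods for complementarity problems minimize a nonnegative merit function whose zeros are the solutions. For the nonlinear complementarity problem, such a function is obtained by summing squares of the Fischer–Burmeister (FB) function

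$$\phi(a,b):=\sqrt{a^2+b^2}-a-b,\qquad a,b\in\mathbb R,$$

which vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$.

In the second-order cone complementarity problem, nonnegativity is replaced by membership in the *second-order cone* (SOC)

$$\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}.$$

With squares and square roots understood as in Section 2, the FB function and its merit function become

$$\phi_{\rm FB}(x,y):=(x^2+y^2)^{1/2}-x-y,\qquad \psi_{\rm FB}(x,y):=\tfrac12\|\phi_{\rm FB}(x,y)\|^2. \tag{1}$$

Their zeros are the pairs $x,y\in\mathcal K^n$ with $\langle x,y\rangle=0$; see [7]. The convergence theory of gradient methods typically asks that $\nabla\psi_{\rm FB}$ be Lipschitz continuous. That of Newton-type methods [10] asks that it be semismooth, in which case $\psi_{\rm FB}$ is called an $SC^1$ function.

Chen and Tseng [4] proved that $\psi_{\rm FB}$ is continuously differentiable. The theorem of Chen, Sun and Sun [3, Theorem 3.1] states that its gradient is globally Lipschitz continuous and semismooth. Their argument bounds the Hessian through estimates involving the inverse of Jordan multiplication by $(x^2+y^2)^{1/2}$, and then studies the points where this inverse ceases to exist. Lipschitz continuity of the gradient was also proved by Sim, Sun and Ralph [11] for the semidefinite cone, by Kong, Tunçel and Xiu [8] and Pan and Chen [9] for symmetric cones, and by Chen and Pan [2] for a family of SOC merit functions. Once it is known, semismoothness can be deduced from the theorem of Bolte, Daniilidis and Lewis [1] on locally Lipschitz semialgebraic mappings.

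The aim of this note is to obtain both properties at once from a formula for the gradient. Two polynomial identities show that, away from the origin, all the nonsmoothness of $\nabla\psi_{\rm FB}$ comes from the mapping $q\mapsto qq^{\mathrm T}/\|q\|$. An elementary lemma on homogeneous mappings, used twice, finishes the proof. No Hessian, inverse operator, smoothing or semialgebraic geometry is needed, and no earlier regularity result on $\phi_{\rm FB}$ or $\psi_{\rm FB}$ is used. The argument is specific to the second-order cone.

The proof gives *strong* semismoothness at every point, which [3] asserts only at the origin. It also avoids the assertion of [3, Lemma 3.3] that $\psi_{\rm FB}$ is twice continuously differentiable away from the origin. That assertion fails for $n\ge2$; see Remark 3.1.

## 2. Preliminaries

Vectors in $\mathbb R^n$ are written as $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$, the second block being absent if $n=1$. The *Jordan product* and the corresponding square are

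$$x\circ y:=(\langle x,y\rangle,\ x_1y_2+y_1x_2),\qquad x^2:=x\circ x=(\|x\|^2,\ 2x_1x_2). \tag{2}$$

Every square lies in the convex cone $\mathcal K^n$, and every element of $\mathcal K^n$ has exactly one square root in $\mathcal K^n$ [7]. Thus (1) makes sense for all $x,y\in\mathbb R^n$.

For a locally Lipschitz mapping $H$ between Euclidean spaces, the Clarke Jacobian $\partial H(u)$ is the convex hull of all limits of Jacobians $H'(u^k)$, taken along points of differentiability $u^k\to u$. We call $H$ *strongly semismooth* at $u$ if it is Lipschitz near $u$, is directionally differentiable at $u$, and satisfies

$$\sup_{V\in\partial H(u+d)}\|H(u+d)-H(u)-Vd\|=O(\|d\|^2)\qquad\text{as } d\to0. \tag{3}$$

*Semismoothness* is the weaker notion with $o(\|d\|)$ on the right. We use the following standard rules; see [5, Section 7.4] and, for (c), [6, Theorem 19].

**Property 2.1.** *For mappings defined on open subsets of Euclidean spaces:*

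(a) *every $C^2$ mapping is strongly semismooth;*

(b) *a mapping is strongly semismooth if and only if its components are;*

(c) *a composition of strongly semismooth mappings is strongly semismooth.*

## 3. Main results

We begin with the lemma on homogeneous mappings. The use of Euler's identity at the origin is taken from the end of the proof of [3, Theorem 3.1].

**Lemma 3.1.** *Let $H:\mathbb R^m\to\mathbb R^k$ satisfy $H(tu)=tH(u)$ for all $t\ge0$ and $u\in\mathbb R^m$. If $H$ is strongly semismooth on $\mathbb R^m\setminus\{0\}$, then it is globally Lipschitz continuous and strongly semismooth on $\mathbb R^m$.*

**Proof.** Since $H$ is locally Lipschitz away from the origin and the unit sphere is compact, some $L$ is both a bound and a Lipschitz constant for $H$ on that sphere. For unit vectors $a,b$ and $0\le\alpha\le\beta$,

$$\|H(\alpha a)-H(\beta b)\|\le L\alpha\|a-b\|+L(\beta-\alpha)\le 2L\|\alpha a-\beta b\|,$$

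because $\|\alpha a-\beta b\|^2=\alpha\beta\|a-b\|^2+(\beta-\alpha)^2$. Hence $H$ is globally Lipschitz continuous.

By homogeneity, the directional derivative of $H$ at $0$ in direction $d$ is $H(d)$, and $H'(u)u=H(u)$ wherever $H$ is differentiable. Taking limits and convex combinations gives $Vd=H(d)$ for all $V\in\partial H(d)$. So the left side of (3) is zero at $u=0$. □

From now on we write $v:=(x,y)\in\mathbb R^{2n}$ and use the following polynomial mappings of $v$:

$$\begin{aligned}
s&:=x+y, & \ell&:=(x_1+y_1,\ y_2-x_2),\\
p&:=x_1x_2+y_1y_2,\qquad & q&:=\big(x_1^2+y_1^2-\|x_2\|^2-\|y_2\|^2,\ \ 2(x_1y_2-y_1x_2)\big).
\end{aligned}$$

Part (a) of the next lemma combines the usual formula for the SOC square root (cf. [7]) with the classical two-square identity.

**Lemma 3.2.** *Let $z:=(x^2+y^2)^{1/2}$. Then*

(a) $\|z\|=\|v\|$, $\ z_1z_2=p$, *and* $\ 2z_1^2=\|v\|^2+\|q\|$;

(b) $s_1\|v\|^2-2\langle s_2,p\rangle=\langle\ell,q\rangle$.

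**Proof.** Put $A:=x_1^2+y_1^2$, $B:=\|x_2\|^2+\|y_2\|^2$ and $c:=x_1y_2-y_1x_2$. Then $\|v\|^2=A+B$ and $q=(A-B,2c)$.

(a) By (2), the first two equalities are the two blocks of $z^2=x^2+y^2$. The mixed terms in $\|p\|^2+\|c\|^2$ cancel, so this sum equals $AB$. Therefore

$$(z_1^2-\|z_2\|^2)^2=(A+B)^2-4\|p\|^2=(A-B)^2+4\|c\|^2=\|q\|^2.$$

Since $z\in\mathcal K^n$, we get $z_1^2-\|z_2\|^2=\|q\|$. Adding $\|z\|^2=\|v\|^2$ gives the third equality.

(b) The two quantities

$$\begin{aligned}
\langle s_2,p\rangle&=x_1\|x_2\|^2+y_1\|y_2\|^2+s_1\langle x_2,y_2\rangle,\\
\langle y_2-x_2,c\rangle&=y_1\|x_2\|^2+x_1\|y_2\|^2-s_1\langle x_2,y_2\rangle
\end{aligned}$$

have sum $s_1B$. Hence $\langle\ell,q\rangle+2\langle s_2,p\rangle=s_1(A-B)+2s_1B=s_1\|v\|^2$. □

We now treat $\|q\|$ as an independent variable $t$. On the open set where $\|v\|^2+t>0$, define the $C^\infty$ functions

$$r(v,t):=\sqrt{\frac{\|v\|^2+t}{2}},\qquad h(v,t):=\frac{\|v\|^2+\|s\|^2}{2}-s_1r(v,t)-\frac{\langle s_2,p\rangle}{r(v,t)}.$$

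Define also $M:\mathbb R^n\to\mathbb R^{n\times n}$ by

$$M(u):=\frac{uu^{\mathrm T}}{\|u\|}\quad(u\ne0),\qquad M(0):=0.$$

**Lemma 3.3.** *The function $\psi_{\rm FB}$ is differentiable everywhere, with $\nabla\psi_{\rm FB}(0)=0$ and*

$$\nabla\psi_{\rm FB}(v)=(\nabla_vh)(v,\|q\|)-\frac{q'(v)^{\mathrm T}\big(s_1q+M(q)\ell\big)}{8\,r(v,\|q\|)^3}\qquad(v\ne0). \tag{4}$$

*Here $\nabla_vh$ is the gradient of $h$ with $t$ held fixed.*

**Proof.** Since $\|z\|=\|v\|$, we have $\psi_{\rm FB}(v)=O(\|v\|^2)$, which proves the assertion at the origin.

Let $v\ne0$. Expanding $\frac12\|z-s\|^2$ and using Lemma 3.2(a), we find

$$\psi_{\rm FB}(v)=h(v,\|q(v)\|). \tag{5}$$

Since $\partial_tr=1/(4r)$ and $2r^2=\|v\|^2+t$, Lemma 3.2(b) gives

$$\partial_th(v,t)=-\frac{2s_1r^2-2\langle s_2,p\rangle}{8r^3}=-\frac{s_1t+\langle\ell,q\rangle}{8r^3}. \tag{6}$$

If $q(v)\ne0$, the gradient of $\|q(\cdot)\|$ at $v$ is $q'(v)^{\mathrm T}q/\|q\|$. The chain rule applied to (5) then yields (4), because

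$$\big(s_1\|q\|+\langle\ell,q\rangle\big)\frac{q}{\|q\|}=s_1q+M(q)\ell.$$

If $q(v)=0$, then $\partial_th(v,0)=0$ by (6), and $\|q(v+d)\|=O(\|d\|)$ as $d\to0$. Taylor's formula for $h$ at $(v,0)$ gives

$$\psi_{\rm FB}(v+d)=\psi_{\rm FB}(v)+\langle(\nabla_vh)(v,0),d\rangle+O(\|d\|^2).$$

This again proves (4), whose last term is now zero. □

**Theorem 3.1.** *For every $n\ge1$, the gradient of $\psi_{\rm FB}$ is globally Lipschitz continuous: there is a constant $C$ with*

$$\|\nabla\psi_{\rm FB}(x,y)-\nabla\psi_{\rm FB}(a,b)\|\le C\|(x,y)-(a,b)\|\qquad\text{for all }x,y,a,b\in\mathbb R^n.$$

*Moreover, $\nabla\psi_{\rm FB}$ is strongly semismooth, and hence semismooth, at every point.*

**Proof.** The mapping $M$ is positively homogeneous of degree one and is $C^\infty$ away from the origin. By Property 2.1(a) and Lemma 3.1, it is strongly semismooth everywhere.

Since $\|q\|=\operatorname{tr}M(q)$, formula (4) says that $\nabla\psi_{\rm FB}(v)=\Gamma\big(v,M(q(v))\big)$ for $v\ne0$, where

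$$\Gamma(v,N):=(\nabla_vh)(v,\operatorname{tr}N)-\frac{q'(v)^{\mathrm T}(s_1q+N\ell)}{8\,r(v,\operatorname{tr}N)^3}.$$

The mapping $\Gamma$ is $C^\infty$ on the open set $\{(v,N)\in\mathbb R^{2n}\times\mathbb R^{n\times n}\mid\|v\|^2+\operatorname{tr}N>0\}$, which contains $(v,M(q(v)))$ whenever $v\neq0$. By Property 2.1, $\nabla\psi_{\rm FB}$ is strongly semismooth on $\mathbb R^{2n}\setminus\{0\}$.

Finally, (1) gives $\psi_{\rm FB}(tv)=t^2\psi_{\rm FB}(v)$, so $\nabla\psi_{\rm FB}(tv)=t\nabla\psi_{\rm FB}(v)$ for all $t\ge0$. Applying Lemma 3.1 to $\nabla\psi_{\rm FB}$ proves both assertions. □

In particular, $\psi_{\rm FB}$ is an $SC^1$ function whose partial gradients $\nabla_x\psi_{\rm FB}$ and $\nabla_y\psi_{\rm FB}$ are globally Lipschitz continuous. This is the full statement of [3, Theorem 3.1].

**Remark 3.1.** For $n\ge2$, the gradient is not differentiable at every nonzero point. Fix a unit vector $w\in\mathbb R^{n-1}$ and put $e_\pm:=\frac12(1,\pm w)$. Then $e_\pm^2=e_\pm$ and $e_+\circ e_-=0$, so for $a,b\in\mathbb R$,

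$$\phi_{\rm FB}(e_++ae_-,\,be_-)=\phi(a,b)\,e_-,\qquad \psi_{\rm FB}(e_++ae_-,\,be_-)=\tfrac14\phi(a,b)^2.$$

If $\nabla\psi_{\rm FB}$ were differentiable at $(e_+,0)$, then $\phi^2$ would be twice differentiable at $(0,0)$. Being positively homogeneous of degree two, it would be a quadratic form, and hence even. But $\phi(1,0)^2=0$ and $\phi(-1,0)^2=4$. Thus the differentiability assertion of [3, Lemma 3.3], from which that paper derives semismoothness at nonzero points, does not hold. By Theorem 3.1, the main theorem of [3] is nevertheless correct.
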